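# Estimation of the time–dependent density of a process with smooth paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Independent samples of size $m$ are drawn from the marginal distributions of a stochastic process at $N$ time points, and all marginals are to be estimated. Smoothness in time is assumed only for the unobserved sample paths. The minimax rates are determined up to logarithmic factors, in every dimension, for every degree of smoothness and for all $N$ and $m$, both for the $L_1$–error and for the Wasserstein distance. For the maximal error over time, local averaging is optimal, and the rate stops improving beyond a certain path smoothness. For the mean error over time, smooth paths with rough marginals allow a polynomially faster rate. It is attained by a recursion on path space and by no linear estimate. In this case equidistant time points are polynomially suboptimal, whereas random time points are optimal among all designs, including sequential ones.

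*AMS classification:* Primary 62G07; secondary 62C20, 62G20, 62K05.

*Key words and phrases:* Time–dependent density, snapshot data, $L_1$–error, Wasserstein distance, minimax rate, predictive recursion, optimal design.

## 1 Introduction

Consider an $\mathbb R^d$–valued process $(X_t)_{t\in[0,1]}$ with marginal distributions $\mu_t$. At time points $t_1,\dots,t_N$ we draw independent samples

$$X_1^{(k)},\dots,X_m^{(k)}\sim\mu_{t_k}\qquad(k=1,\dots,N).$$

There are $n=Nm$ observations, and no path is seen twice. From these snapshots we want to recover the whole family $(\mu_t)$.

Bott, Felber and Kohler (2014) studied this problem for $d=1$ by averaging kernel density estimates over neighbouring time points. If the density $f(x,t)$ of $\mu_t$ is Hölder continuous with exponent $r$ in $x$ and $p$ in $t$, and the time grid is fine enough, they obtain the $L_1$–rate $n^{-r/(2r+1+r/p)}$. Their motivating application is wear in a mechanical structure. What one knows in such an application is that each specimen changes smoothly. This is a property of the paths, and the paths play no role in their analysis. We ask what smooth paths are worth when they cannot be observed, whether local averaging makes full use of them, and where the time points should be placed.

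Let the paths have smoothness $\beta$ and the densities smoothness $r$ in $x$. For the $L_1$–error, up to logarithmic factors, the answers are as follows.

1. For the maximal error over time, local averaging is optimal. For all $\beta\ge r+1$ the rate on an equidistant grid is $n^{-r/(2r+d+1)}+N^{-r}$.
2. If $2r+1/\beta<1$, the first term improves to $n^{-r/(4r+d+1/\beta)}$ for the mean error over time. No linear estimate achieves this.
3. Under the same condition, random time points improve the second term of the mean error to $N^{-r/(2r+1/\beta)}$. Equidistant points do not achieve this, and no design does better.

Corresponding results hold for the Wasserstein distance without any assumption on the marginals.

Both improvements come from an estimate that keeps a distribution $P_k$ on paths $\omega$ and reweights it after each snapshot. Let $\varphi_b$ be the density of $\mathcal N(0,b^2I_d)$, and let $Z_i^{(k)}$ be $X_i^{(k)}$ plus artificial independent $\mathcal N(0,2b^2I_d)$ noise. We set

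$$\hat g_k(z,t)=\int\varphi_b(z-\omega(t))\,P_k(d\omega),\tag{1}$$

$$P_{k+1}(d\omega)=\Big(1-\eta+\frac\eta m\sum_{i=1}^m\frac{\varphi_b(Z_i^{(k)}-\omega(t_k))}{\hat g_k(Z_i^{(k)},t_k)}\Big)P_k(d\omega).\tag{2}$$

This is a batch version, on path space, of the predictive recursion of Newton (2002). Relative entropy is used as a potential for such recursions in Martin and Tokdar (2009) and Orseau, Lattimore and Legg (2017). Averaging the iterates is the usual online–to–batch conversion (cf. Cesa-Bianchi, Conconi and Gentile (2004)).

When smoothness in time is imposed directly on the distributions, minimax results can be found, e.g., in Efromovich (2007), Li, Neykov and Balakrishnan (2022), Mazzetto and Upfal (2023) and, for the Wasserstein distance, Dombry, Modeste and Pic (2023). Assumptions on the paths are common in trajectory inference. Chen, Conforti and Georgiou (2018) interpolate marginals by mixtures of smooth paths. For diffusions, Lavenant et al. (2024) prove consistency, and Yao et al. (2025) give rates for noisy snapshots. The preprint arXiv:2612.36014 derives minimax rates for velocity fields and also discusses work of Kim on forecasting a marginal in Wasserstein distance. For straight paths our model is the random coefficient model of Beran and Hall (1992), where the target is the law of the coefficients. To our knowledge, the minimax rates for the marginals under path smoothness have not been determined before, and the effects in 2 and 3 are new.

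We write $c,C$ for positive constants depending only on the fixed parameters $d,\beta,r,s,L$ below, and $\lambda$ for any factor of the form $C(\log n)^C$. All three may change from line to line. The first unit vector of $\mathbb R^d$ is $\mathbf e$, and $\partial_1$ is the derivative in this direction.

Section 2 states the results, Section 3 evaluates them for the two main error criteria, and the proofs are given in Section 4.

## 2 Main results

### 2.1 Classes and exponents

Let $\underline\beta$ be the largest integer strictly below $\beta>0$. A function is *$(\beta,L)$–smooth* if its derivatives of orders $0,\dots,\underline\beta$ are bounded by $L$, and those of order $\underline\beta$ are Hölder continuous with exponent $\beta-\underline\beta$ and constant $L$.

Let $\mathcal M$ be the class of all families $(\mu_t)$ of marginals of processes with $(\beta,L)$–smooth paths such that every $\mu_t$ has an $(r,L)$–smooth density. We also allow $r=0$, which means that the condition on the density is dropped. Paths may cross, and no Markov property is assumed.

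For $s\in[0,1]$ and a finite signed measure $\nu$, put

$$\|\nu\|_{(s)}=\sup\Big\{\int\psi\,d\nu:\ |\psi|\le1,\ |\psi(x)-\psi(y)|\le2|x-y|^s\text{ for }x\ne y\Big\}.$$

For $s=0$ this gives the $L_1$–error. For $s=1$ it is equivalent to the Wasserstein distance $W_1$ between distributions on a fixed ball. Estimates may be randomized and signed; passing to an almost nearest probability measure changes only constants. We study

$$R_{\max}(\hat\mu)=\sup_{\mathcal M}\mathbf E\sup_{t\in[0,1]}\|\hat\mu_t-\mu_t\|_{(s)},\qquad R_{\rm mean}(\hat\mu)=\sup_{\mathcal M}\mathbf E\int_0^1\|\hat\mu_t-\mu_t\|_{(s)}\,dt.$$

Throughout, $r+s>0$, $n\ge3$ and $L\ge L_0(d,\beta,r)$. The last condition is needed only for the lower bounds. Define

$$\kappa(\rho)=\max\Big\{\frac{\rho+1}\beta,\,1\Big\},\qquad\bar\kappa(\rho)=\max\Big\{\frac{\rho+1}\beta,\,\min\Big\{1,\,2\rho+\frac1\beta\Big\}\Big\},$$

$$\alpha=\inf_{\rho\ge r}\frac{\rho+s}{2\rho+d+\kappa(\rho)},\qquad\gamma=\inf_{\rho\ge r}\frac{\rho+s}{\kappa(\rho)},$$

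and define $\bar\alpha,\bar\gamma$ in the same way with $\bar\kappa$. Since $\kappa=\max\{\bar\kappa,1\}$ and $s\le1$,

$$\alpha=\min\Big\{\bar\alpha,\frac{r+s}{2r+d+1}\Big\},\qquad\gamma=\min\Big\{r+s,\frac{\beta(r+s)}{r+1}\Big\}\le\bar\gamma,\qquad\bar\alpha\le\frac12.\tag{3}$$

### 2.2 The maximal error

**Theorem 1** *Let $t_k=k/N$. Then*

$$c\,(n^{-\alpha}+N^{-\gamma})\le\inf_{\hat\mu}R_{\max}(\hat\mu)\le\lambda\,(n^{-\alpha}+N^{-\gamma}).$$

*The upper bound is attained by local polynomial smoothing of kernel estimates. The lower bound remains true with $\sup_t\mathbf E$ in place of $\mathbf E\sup_t$.*

### 2.3 The mean error and the choice of the time points

**Theorem 2** *Let $t_k=k/N$. Then*

$$c\,(n^{-\bar\alpha}+N^{-\gamma})\le\inf_{\hat\mu}R_{\rm mean}(\hat\mu)\le\lambda\,(n^{-\bar\alpha}+N^{-\gamma}).$$

The second term has not improved because of a stroboscopic effect: smooth paths can form a pattern which vanishes at every grid point. The next theorem removes this obstacle. A *design* is any rule, possibly randomized, which chooses $t_k$ from the earlier time points and samples.

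**Theorem 3** *If $t_1,\dots,t_N$ are independent and uniform on $[0,1]$, there is an estimate with*

$$R_{\rm mean}(\hat\mu)\le\lambda\,(n^{-\bar\alpha}+N^{-\bar\gamma}).$$

*For every design and every estimate,*

$$R_{\rm mean}(\hat\mu)\ge c\,n^{-\bar\alpha}+\lambda^{-1}N^{-\bar\gamma}.$$

### 2.4 Linear estimates

An estimate is *linear* if it has a density $\sum_{k,i}\Lambda_{k,i}(x,t,X_i^{(k)})$, with nonrandom functions satisfying $\sup_y\|\Lambda_{k,i}(\cdot,t,y)\|_1<\infty$. This covers the estimate of Bott, Felber and Kohler (2014) for all kernels and all nonrandom bandwidths.

**Theorem 4** *Let $t_k=k/N$. Every linear estimate satisfies $R_{\rm mean}(\hat\mu)\ge c\,(n^{-\alpha}+N^{-\gamma})$.*

**Remark 1.** Our estimates use the parameters of the class. Adaptation, efficient computation and the exact logarithmic factors are not treated here.

## 3 Application to the $L_1$–error and the Wasserstein distance

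For $s=0$ all four infima are attained at $\rho=r$. This gives the following exponents for the $L_1$–error.

| Range | $\alpha$ | $\bar\alpha$ | $\gamma$ | $\bar\gamma$ |
|---|---|---|---|---|
| $\beta\le r+1$ | $\frac r{2r+d+(r+1)/\beta}$ | $\alpha$ | $\frac{\beta r}{r+1}$ | $\gamma$ |
| $\beta>r+1$ and $2r+\frac1\beta\ge1$ | $\frac r{2r+d+1}$ | $\alpha$ | $r$ | $\gamma$ |
| $2r+\frac1\beta<1$ | $\frac r{2r+d+1}$ | $\frac r{4r+d+1/\beta}$ | $r$ | $\frac r{2r+1/\beta}$ |

For $d=1$ and $r\le1$, the term $n^{-\alpha}$ is the rate of Bott, Felber and Kohler (2014) with $p=\gamma$. In the last row one can do much better. For example, if $r=1/8$, $\beta=4$ and $m$ is large, mean error $\epsilon$ requires about $\epsilon^{-8}$ equidistant time points but only about $\epsilon^{-4}$ random ones.

Next let $s=1$, $r=0$ and $\beta\ge1$, so that the marginals are arbitrary and the error is $W_1$. The ratios defining the exponents are monotone between the break points of $\kappa$ and $\bar\kappa$. Evaluating them yields

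$$\alpha=\min\Big\{\frac1{d+1},\frac\beta{2\beta+1}\Big\},\qquad\gamma=1,$$

$$\bar\alpha=\min\Big\{\frac\beta{d\beta+1},\frac{3\beta-1}{2(d+2)\beta-2},\frac\beta{2\beta+1}\Big\},\qquad\bar\gamma=\frac32-\frac1{2\beta}.$$

For $d\ge4$ and sufficiently many time points, the maximal error thus has the rate $n^{-1/(d+1)}$ however smooth the paths are. The mean error has the rate $n^{-1/(d+1/\beta)}$. As $\beta$ grows, this approaches the rate $n^{-1/d}$ for estimating a single distribution from all $n$ observations.

## 4 Proofs

### 4.1 Preliminaries

Call $(\epsilon,b)$ *admissible* if $0<b\le1$ and $0<\epsilon\le b^r$. Put

$$\tau=\min\{(\epsilon b)^{1/\beta},\,b\},\qquad\bar\tau=\min\{(\epsilon b)^{1/\beta},\,\max\{b,\epsilon^2b^{1/\beta}\}\}.$$

Informally, a pattern of height $\epsilon$ and wavelength $b$ can appear once within time $\tau$, and can be renewed independently at intervals of length $\bar\tau$.

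For $b<1$ and $\epsilon=b^\rho$ we have $\tau=b^{\kappa(\rho)}$ and $\bar\tau=b^{\bar\kappa(\rho)}$. The case $b=1$ follows by continuity. Hence, with suprema over admissible pairs and $0<\delta\le1$,

$$\sup\{\epsilon b^s:n\epsilon^2b^d\tau\le1\}=n^{-\alpha},\qquad\sup\{\epsilon b^s:\tau\le\delta\}=\delta^\gamma.\tag{4}$$

The same identities hold with $\bar\tau,\bar\alpha,\bar\gamma$.

As is customary for Wasserstein errors (cf. Niles-Weed and Berthet (2022)), we treat the scales $b=1,\frac12,\frac14,\dots$ separately. Put $G_b=\varphi_b*\varphi_b$ and $g_b(t)=\mu_t*G_b$.

**Lemma 1** *There are functions $\Phi_b\in L_1$ such that $\mu_t=\sum_bg_b(t)*\Phi_b$ in $\|\cdot\|_{(s)}$ for all $(\mu_t)\in\mathcal M$, and*

$$\|g*\Phi_b\|_{(s)}\le Cb^s\|g\|_1\quad(g\in L_1),\qquad\|g_b(t)*\Phi_b\|_{(s)}\le Cb^{r+s}.$$

**Proof.** Let $K$ be a real even Schwartz function whose Fourier transform is one on the ball of radius $1/2$ and zero outside the unit ball. Set $K_b=b^{-d}K(\cdot/b)$, $\Psi_1=K$, and $\Psi_b=K_b-K_{2b}$ for $b<1$. Dividing Fourier transforms defines $\Phi_b$ with $G_b*\Phi_b=\Psi_b$.

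For $b<1$ the $\Phi_b$ are rescalings of one Schwartz function with integral zero. So every test function $\psi$ in the definition of $\|\cdot\|_{(s)}$ satisfies $|\psi*\Phi_b|\le Cb^s$, which gives the first bound. Likewise $|\psi-\psi*K_b|\le Cb^s$.

All moments of $\Psi_b$ vanish for $b<1$. Taylor's formula and the bounded support of $\mu_t$ therefore give $\|\mu_t*\Psi_b\|_1\le Cb^r$, which is trivial for $r=0$. Since $\Psi_b*K_{4b}=0$, we may replace $\psi$ by $\psi-\psi*K_{4b}$, and the second bound follows. Both bounds are obvious for $b=1$.

The partial sums of the series are $\mu_t*K_b$. They converge to $\mu_t$ in $L_1$ if $r>0$, and in $\|\cdot\|_{(s)}$ if $s>0$. □

Call the time points *regular* if every dyadic interval $((j-1)\delta,j\delta]\subset[0,1]$ with $\delta\ge32\log n/N$ contains between $N\delta/2$ and $2N\delta$ of them. Equidistant points are regular. By Chernoff's inequality, independent uniform points are regular with probability at least $1-1/n$.

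Let $q=\lceil\log n\rceil$ and $J=\lceil\beta\rceil q$. Let $\Delta$ be the smallest integer power of two with $\Delta\ge512J^2\log n/N$. For dyadic $h$ and $y=(y_1,\dots,y_N)\in L_1^N$, let $S_hy(t)=\sum_kw_k(t)y_k$ be the least squares fit by a polynomial of degree $J$ in $t$, computed separately on each dyadic interval of length $h$. The point $0$ is added to the first interval.

**Lemma 2** *Let the time points be fixed and regular, and let $\Delta\le h\le b\le1$. Put $g=(g_b(t_k))_k$ and $Y_k=\frac1m\sum_iG_b(\cdot-X_i^{(k)})$. Then*

$$\int_0^1\|S_hy(t)\|_1dt\le\lambda h\sum_k\|y_k\|_1,\tag{5}$$

$$\sup_t\|S_hg(t)-g_b(t)\|_1\le\lambda\,(h^\beta/b+1/n),\tag{6}$$

$$\mathbf E\sup_t\|S_h(Y-g)(t)\|_1\le\lambda\,(nhb^d)^{-1/2}.\tag{7}$$

**Proof.** Let $I$ be one of the intervals, and let $\pi$ be a polynomial of degree at most $J$ with values in a normed space. Markov's inequality gives $\|\pi'\|\le2J^2h^{-1}\sup_I\|\pi\|$ on $I$. So $\|\pi\|$ is at least half its maximum on a subinterval of length $h/(4J^2)$. This subinterval contains a dyadic interval of length at least $h/(16J^2)$. Consequently

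$$\|\pi(t_k)\|\ge\tfrac12\sup_I\|\pi\|\quad\text{for at least }Nh/(32J^2)\text{ points }t_k\in I.\tag{8}$$

For $t\in I$, the sum $\sum_kw_k(t)^2$ is the supremum of $\pi(t)^2/\sum_{t_k\in I}\pi(t_k)^2$ over real $\pi\neq0$. Thus

$$\sum_kw_k(t)^2\le\frac{128J^2}{Nh},\qquad\sum_k|w_k(t)|\le16J,\tag{9}$$

and (5) follows.

For (6), expand a path at the left end point $t_0$ of $I$ as $\omega(t)=\omega(t_0)+\pi(t)+O(h^\beta)$. Here $\pi$ has degree at most $\underline\beta$, and $|\pi|\le2Lh\le2Lb$ on $I$. The norms of the Hermite polynomials give $\|(z\cdot\nabla)^jG_b\|_1\le(|z|/b)^j\sqrt{j!}$. Hence

$$\Big\|G_b(\cdot-\omega(t))-\sum_{j<q}\frac{(-\pi(t)\cdot\nabla)^j}{j!}G_b(\cdot-\omega(t_0))\Big\|_1\le\frac{Ch^\beta}b+\frac{(2L)^q}{\sqrt{q!}}\le C\Big(\frac{h^\beta}b+\frac1n\Big).$$

The sum is a polynomial in $t$ of degree at most $J$. Take expectations over the path. Since $S_h$ reproduces such polynomials, (9) yields (6).

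For (7), fix $t$. The Cauchy–Schwarz inequality with weight $(1+|x|)^{d+1}$, independence and (9) give

$$\mathbf E\|S_h(Y-g)(t)\|_1\le C\Big(\frac{\sum_kw_k(t)^2}{mb^d}\Big)^{1/2}\le\lambda\,(nhb^d)^{-1/2}.$$

Changing $X_i^{(k)}$ changes this norm by at most $2|w_k(t)|/m$. By McDiarmid's inequality, the norm is sub-Gaussian around its mean with variance factor $\lambda/(nh)$. By (8), its supremum over $t$ is at most twice its maximum over $t_1,\dots,t_N$. This proves (7). □

We now specify the recursion (1)–(2). Let $\beta>1$, $b\le1$ and $\ell=b^{1/\beta}$. The set of $(\beta,L)$–smooth paths contains a $b$–net $\Gamma$ for the supremum norm with $\log|\Gamma|\le C/\ell$ (cf. Theorem 2.7.1 in van der Vaart and Wellner (1996)). Let $W$ have independent centered Gaussian coordinates with covariance $e^{-|t-t'|/\ell}$. Let $P_1$ be the law of $\omega+bW$, with $\omega$ uniform on $\Gamma$ and independent of $W$, and let

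$$\eta=\tfrac12\min\big\{1,(mb^d/(N\ell))^{1/2}\big\}.$$

**Theorem 5** *For arbitrary fixed time points and every process with $(\beta,L)$–smooth paths, $\beta>1$,*

$$\frac1N\sum_{k=1}^N\mathbf E\|\hat g_k(\cdot,t_k)-g_b(t_k)\|_1^2\le C\Big(\frac1{N\ell}+\frac1{\sqrt{n\ell b^d}}\Big).$$

Since $\hat g_k$ uses only the first $k-1$ samples, this is also a bound on one–step forecasts.

**Proof.** Let $P^*$ be the law of $X+bW$, with $W$ independent of $X$. Then

$$g_b(t)=\int\varphi_b(\cdot-\omega(t))\,P^*(d\omega).$$

Write $\mathcal K_k=\mathrm{KL}(P^*\|P_k)$ for the Kullback–Leibler divergence.

In the *first step* we show $\mathcal K_1\le C/\ell$. For a smooth path $\omega$, let $\omega_0\in\Gamma$ be a nearest element and put $\zeta=(\omega-\omega_0)/b$. Then $|\zeta|\le1$. On an interval of length $\ell$ containing $t$, the Taylor polynomial of $\zeta$ at $t$ is bounded by $1+2L\ell^\beta/b\le C$. So $|\zeta'(t)|\le C/\ell$ by Markov's inequality. The Cameron–Martin formula for the Ornstein–Uhlenbeck process shows that the divergence between the laws of $\omega+bW$ and $\omega_0+bW$ is

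$$\frac12|\zeta(0)|^2+\frac\ell4\int_0^1|\zeta'+\zeta/\ell|^2dt\le C/\ell.$$

Replacing the second law by $P_1$ adds at most $\log|\Gamma|$. Convexity of the divergence gives the claim.

In the *second step* we bound the decrease of $\mathcal K_k$. Condition on $P_k$. Abbreviate $g=g_b(t_k)$, $\hat g=\hat g_k(\cdot,t_k)$ and $\varphi_\omega=\varphi_b(\cdot-\omega(t_k))$. Put

$$T=\min\{1/\hat g,\,e^2/g\},\qquad S(\omega)=\frac1m\sum_i(\varphi_\omega T)(Z_i^{(k)}),\qquad F(x)=\log(1-\eta+\eta x).$$

By (2) we have $0\le\mathcal K_{k+1}\le\mathcal K_k+\log2$ and $\mathcal K_k-\mathcal K_{k+1}\ge\int F(S)\,dP^*$. On $[0,\infty)$ we have $F''\ge-4\eta^2$ and $F(x)\ge\eta\log x$. Moreover $\mathbf ES(\omega)=\int\varphi_\omega\,gT\,dz$. Taylor's formula and Jensen's inequality therefore give

$$\mathbf EF(S(\omega))\ge\eta\int\varphi_\omega\log(gT)\,dz-2\eta^2\operatorname{Var}S(\omega).$$

We integrate with respect to $P^*$. Since $\log\min\{x,e^2\}\ge2(1-x^{-1/2})$,

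$$\int g\log(gT)\,dz\ge\int\big(\sqrt g-\sqrt{\hat g}\big)^2dz\ge\tfrac14\|g-\hat g\|_1^2.$$

Furthermore,

$$\int\operatorname{Var}S\,dP^*\le\frac{e^4}m\int\frac{\mu_{t_k}*\varphi_b*(\varphi_b^2)}{\mu_{t_k}*G_b}\,dz\le\frac C{mb^d}.$$

Indeed, $(\varphi_b*(\varphi_b^2))(y)=Cb^{-d}e^{-|y|^2/(12b^2)}G_b(y)$, and $\mu_{t_k}$ lives on the ball of radius $L$. So the integrand is at most $Cb^{-d}\exp(-(|z|-L)_+^2/12)$.

Altogether,

$$\mathbf E\mathcal K_k-\mathbf E\mathcal K_{k+1}\ge\frac\eta4\,\mathbf E\|g-\hat g\|_1^2-\frac{C\eta^2}{mb^d}.$$

Summing over $k$ bounds the left-hand side of the theorem by $C/(\eta N\ell)+C\eta/(mb^d)$. The choice of $\eta$ completes the proof. □

### 4.2 Proof of the upper bounds in Theorems 1, 2 and 3

If $\Delta>1$, then $N\le\lambda$ and the zero estimate suffices. So let $\Delta\le1$. We use

$$\hat\mu_t=\sum_b\tilde g_b(t)*\Phi_b,$$

where $\tilde g_b$ is an estimate of $g_b$ or zero. We take zero for $b<n^{-1/(r+s)}$. By Lemma 1 this costs $C/n$, and it leaves $O(\log n)$ scales. If the time points are not regular, we take zero for $b\ge\Delta$, which costs $\lambda/n$ in expectation.

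Suppose that an estimate of $g_b$ has expected maximal, or mean, $L_1$–error at most $\lambda E_b$. We use it if $E_b\le b^r$ and take zero otherwise. By Lemma 1, scale $b$ then contributes at most $\lambda\epsilon b^s$, where $\epsilon=\min\{b^r,E_b\}$. The pair $(\epsilon,b)$ is admissible.

Let $\ell=b^{1/\beta}$, and define $\epsilon_1,\epsilon_2,\epsilon_3>0$ by

$$n\epsilon_1^2b^d\,(\epsilon_1b)^{1/\beta}=n\epsilon_2^2b^d\,b=n\epsilon_3^2b^d\,\epsilon_3^2\ell=1.$$

*The maximal error.* For $b\ge\Delta$ use $S_hY$, where the dyadic $h\in[\Delta,b]$ is within a factor two of $\max\{\Delta,\min\{b,(\epsilon_1b)^{1/\beta}\}\}$. By (6) and (7) we may take

$$E_b=\max\{\epsilon_1,\epsilon_2,\Delta^\beta/b\}.$$

Then $n\epsilon^2b^d\tau\le1$ or $\tau\le\Delta$, so $\epsilon b^s\le n^{-\alpha}+\Delta^\gamma$ by (4). For $b<\Delta$ take zero, at total cost $C\Delta^{r+s}\le C\Delta^\gamma$. Since $\Delta\le\lambda/N$, this proves the upper bound in Theorem 1. It also proves those in Theorems 2 and 3 for $\beta\le1$, because then $\bar\kappa=\kappa$.

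*The mean error for $\beta>1$ and $b\ge\Delta$.* If $\epsilon_2\le\epsilon_3$, keep the estimate above. Otherwise $\epsilon_3^2\ell>b\ge1/N$, so the bound in Theorem 5 is at most $C\epsilon_3^2$. In this case apply $S_\Delta$ to $(\hat g_k(\cdot,t_k))_k$ and use (5) and (6). In both cases we may take

$$E_b=\max\{\epsilon_1,\min\{\epsilon_2,\epsilon_3\},\Delta^\beta/b\}.$$

It follows that

$$n\epsilon^2b^d\bar\tau\le1\quad\text{or}\quad\bar\tau\le\Delta,\tag{10}$$

and (4) gives $\epsilon b^s\le n^{-\bar\alpha}+\Delta^{\bar\gamma}$. Taking zero for $b<\Delta$ proves the upper bound in Theorem 2.

*Random time points, $\beta>1$ and $b<\Delta$.* Use $\frac1N\sum_k\hat g_k(\cdot,t)$. Since $t_k$ is uniform and independent of $P_k$,

$$\mathbf E\int_0^1\|\hat g_k(\cdot,t)-g_b(t)\|_1dt=\mathbf E\|\hat g_k(\cdot,t_k)-g_b(t_k)\|_1.$$

By Theorem 5, applied conditionally on the time points, we may take $E_b=\max\{\epsilon_3,(N\ell)^{-1/2}\}$. If $\epsilon^2\ell\le\Delta$, then $\bar\tau\le\Delta$. Otherwise $\epsilon^2\ell>\max\{b,1/N\}$, which implies $\epsilon\le\epsilon_3$ and $\bar\tau\le\epsilon^2\ell$. So (10) holds again, and the upper bound in Theorem 3 follows. □

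### 4.3 Proof of the lower bound in Theorem 3

The constants in the following constructions do not depend on $L$. This is what determines $L_0$.

Call $u:\mathbb R^d\to\mathbb R$ an *$(\epsilon,b)$–pattern* if $|\partial^\nu u|\le C\epsilon b^{-|\nu|}$ for $|\nu|\le r+1$. For admissible $(\epsilon,b)$ and $r>0$, such a function is $(r,C)$–smooth. The test function $cb^su/\epsilon$ shows that

$$\|u\|_{(s)}\ge c\,b^s\epsilon^{-1}\int u^2dx.\tag{11}$$

Fix an admissible pair. We superpose $Q$ layers which move with different velocities. Each layer carries a pattern of height $a$ that is renewed after time $\ell$.

If $\bar\tau=(\epsilon b)^{1/\beta}$, let $Q=1$ and $\ell=\bar\tau$. Otherwise let $\ell=b^{1/\beta}$ and $Q=\lfloor\ell/\bar\tau\rfloor\ge1$. With $a=\epsilon\sqrt Q$ we have in both cases

$$a\le1,\qquad ab\le\ell^\beta\le1,\qquad(Q-1)b\le\ell,\qquad\ell/Q\le2\bar\tau.\tag{12}$$

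Let $B(z,\vartheta)$ be zero outside $(0,1)^{d+1}$. Inside, let it be a multiple of the product of $\exp(-1/(y(1-y)))$ over its $d+1$ coordinates $y$, scaled so that $|\partial_1^2B|\le1/2$. It satisfies the standard bound $|\partial^\nu B|\le C^{|\nu|+1}(|\nu|!)^2$.

Let $i$ range over $\{0,\dots,Q-1\}$ and $j$ over $\{0,\dots,\lfloor1/b\rfloor-1\}^d\times\{0,\dots,\lfloor1/\ell\rfloor-1\}$. The number $D$ of pairs $(i,j)$ is of exact order $Q/(\ell b^d)$. In particular $D\ge c/(\bar\tau b^d)$. For $\xi=(\xi_{ij})\in\mathbb R^D$ put

$$B_i=\sum_j\xi_{ij}B(\cdot-j),\qquad\tilde B_i(z,\vartheta)=B_i(z-Ai\vartheta\mathbf e,\vartheta),\qquad v_i=Aib/\ell\le A.$$

The constant $A$ depends only on $B$ and is chosen in Step 2. Let $f^\circ$ be a smooth density with compact support which equals some $c_0>0$ on $[-A-5,A+5]^d$. Define

$$u_\xi(x,t)=\frac{c_0a}Q\sum_i(\partial_1^2\tilde B_i)\Big(\frac xb,\frac t\ell\Big),\qquad f_\xi(x,t)=\frac1Q\sum_if^\circ(x-v_it\mathbf e)+u_\xi(x,t).$$

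The functions $u_\xi(\cdot,t)$ vanish outside $[0,A+1]^d$. On this cube $f_\xi\ge c_0/2$ whenever $\xi\in[-1,1]^D$.

*Step 1: For $\xi\in[-1,1]^D$, $f_\xi$ comes from a process with smooth paths.* For $|\zeta|\le1$, the map $z\mapsto z+\zeta\,\partial_1B(z,\vartheta)\mathbf e$ is a diffeomorphism of the unit cube with Jacobian $1+\zeta\partial_1^2B\ge1/2$. Its inverse $z\mapsto z+H(z,\vartheta,\zeta)\mathbf e$ carries Lebesgue measure to the density $1+\zeta\partial_1^2B$. The function $H$ is smooth. It vanishes for $\zeta=0$ and for $(z,\vartheta)\notin(0,1)^{d+1}$, so $|\partial_\vartheta^kH|\le C_k|\zeta|$.

Draw $i$ uniformly and, independently, $U$ from $f^\circ$. Then

$$X_t=U+v_it\mathbf e+b\sum_jH\big((U/b,t/\ell)-j,\,a\xi_{ij}\big)\mathbf e$$

has density $f_\xi(\cdot,t)$. The $k$–th derivative of the last term is at most $C_kab\ell^{-k}\le C_k\ell^{\beta-k}$. Hence the paths are $(\beta,C)$–smooth.

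*Step 2: The layers are almost orthogonal.* Let $T_i=\partial_\vartheta+Ai\,\partial_1$. Applying $T_i$ to $\tilde B_i$ amounts to applying $\partial_\vartheta$ to $B_i$. For $i\ne i'$ we have $\partial_1=(T_i-T_{i'})/(A(i-i'))$. So in $L_2(\mathbb R^{d+1})$,

$$|\langle\partial_1^2\tilde B_i,\partial_1^2\tilde B_{i'}\rangle|=\frac{|\langle(T_i-T_{i'})^2\tilde B_i,\partial_1^2\tilde B_{i'}\rangle|}{A^2(i-i')^2}\le\frac{C_B\,|\xi_{i\cdot}|\,|\xi_{i'\cdot}|}{A^2(i-i')^2}.$$

Here we moved every $T_{i'}$ to the second factor by partial integration, and $C_B$ depends only on $B$. The diagonal terms are $\|\partial_1^2B\|_2^2|\xi_{i\cdot}|^2$. For large $A$ they dominate, and rescaling gives

$$\int_0^1\!\!\int u_\xi^2\,dx\,dt\ge c\,\epsilon^2|\xi|^2/D\qquad(\xi\in\mathbb R^D).\tag{13}$$

*Step 3: For many $\xi$, the layers cancel down to height $\epsilon$ everywhere.* We use a correlation inequality, as in Gluskin (1989). Let $\xi$ be standard Gaussian, and write $u_\xi(x,t)=c_0\epsilon\,Z(x/b,Qt/\ell)$ with

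$$Z(z,\vartheta)=Q^{-1/2}\sum_i(\partial_1^2\tilde B_i)(z,\vartheta/Q).$$

At each point at most one bump per layer is nonzero, and $Ai/Q\le A$. So every partial derivative of $Z$ of fixed order has variance at most $C$ at every point. By Sobolev's embedding and Markov's inequality, for each unit cube the event

$$\{|\partial_z^\nu Z|\le C\text{ on the cube for all }|\nu|\le r+1\}$$

has probability at least $1/2$. The support of $Z$ is covered by $CD$ unit cubes. The $D$ events $\{|\xi_{ij}|\le1\}$ also have probability at least $1/2$.

All these events are closed symmetric convex subsets of $\mathbb R^D$. The Gaussian correlation inequality (Royen (2014)) states that $\mathbf P(E\cap E')\ge\mathbf P(E)\mathbf P(E')$ for such sets. Their intersection $\Xi$ therefore has Gaussian measure, and hence volume, at least $2^{-CD}$. For $\xi\in\Xi$ every $u_\xi(\cdot,t)$ is an $(\epsilon,b)$–pattern, so $f_\xi$ belongs to $\mathcal M$.

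A Euclidean ball of radius $\delta\sqrt D$ has volume at most $(5\delta)^D$. So for any constant $C_1$ there is a constant $\delta>0$ such that $\Xi$ contains a $\delta\sqrt D$–separated set $\Xi_0$ with $\log|\Xi_0|\ge C_1D$. By (11) and (13), distinct $\xi,\xi'\in\Xi_0$ satisfy

$$\int_0^1\|f_\xi(\cdot,t)-f_{\xi'}(\cdot,t)\|_{(s)}dt\ge c\,\delta^2\epsilon b^s.\tag{14}$$

*Step 4: The information in one snapshot.* Let $\xi$ be uniform on $\Xi_0$. Given the past and $t_k=t$, the mutual information between $\xi$ and the $k$–th sample is at most $\max_\xi\mathrm{KL}(f_\xi(\cdot,t)^{\otimes m}\|R)$, for any distribution $R$. The choice $R=f_0(\cdot,t)^{\otimes m}$ gives the bound $Cm\epsilon^2$.

A second bound follows from the covering argument of Yang and Barron (1999). On cubes of side $cb/q$, the derivative bound for $B$ shows that $u_\xi(\cdot,t)$ is within $Ce^{-q}\le C/n$ of its Taylor polynomial of degree $q-1$. There are at most $C(q/b)^d$ such cubes. Each has at most $q^d$ coefficients, and these are bounded after rescaling the cube. By rounding them we see that $\{f_\xi(\cdot,t):\xi\in\Xi_0\}$ contains a $C/n$–net for the supremum norm with at most $\exp(\lambda b^{-d})$ elements. Let $R$ be the uniform mixture of their $m$–fold products. This gives the bound $\lambda b^{-d}+Cm/n^2\le\lambda b^{-d}$.

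By the chain rule, the total information is at most $\min\{Cn\epsilon^2,\lambda Nb^{-d}\}$ for every design. It is thus at most $CD$ whenever

$$n\epsilon^2b^d\bar\tau\le1\quad\text{or}\quad\bar\tau\le1/(\lambda N).$$

For large $C_1$, Fano's inequality (cf. Tsybakov (2009), Chapter 2) and (14) then give $R_{\rm mean}(\hat\mu)\ge c\,\epsilon b^s$. The assertion follows from (4). □

### 4.4 Proof of the lower bound in Theorem 2

The term $n^{-\bar\alpha}$ is covered by Theorem 3. For each of the two terms in the formula (3) for $\gamma$, we construct two members of $\mathcal M$ which agree at all $t_k$. Half of their mean distance is then a lower bound for $R_{\rm mean}$.

First use the construction of Section 4.3 with $Q=1$, $\ell=1/N$, $b=N^{-\beta/(r+1)}$, $a=\epsilon=b^r$ and $\xi=(1,\dots,1)$. The first three conditions in (12) hold, so Steps 1 and 2 apply. Each $u_\xi(\cdot,t)$ is an $(\epsilon,b)$–pattern, and it vanishes for $t=k/N$. By (11) and (13), $f_\xi$ and $f_0$ have mean distance at least $cN^{-\beta(r+s)/(r+1)}$.

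The second construction is modelled on the invisible functions of tomography (cf. Logan (1975)). Let $b=1/N$ and $\epsilon=b^r$. Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to one on $[-2,2]^d$ and zero outside $[-3,3]^d$. Put $u(y)=\chi(y)\cos(\pi Ny_1)$. Let $\omega:\mathbb R\to[0,1]$ be smooth, even and $2$–periodic, with $\omega(\vartheta)=\vartheta$ on $[0.01,0.99]$.

Give $(U,\Theta)$ one of the two densities

$$\tfrac12\big(f^\circ(y)\pm c_0\epsilon\,u(y)\sin(\pi N\vartheta)\big)\qquad(y\in\mathbb R^d,\ \vartheta\in[-1,1]),$$

and set $X_t=U+\omega(\Theta+t)\mathbf e$. Since $\omega$ is periodic and even, $X_t$ has density

$$\int_0^1f^\circ(x-\omega(\vartheta)\mathbf e)\,d\vartheta\ \mp\ c_0\epsilon\sin(\pi Nt)\,\tilde u(x),\qquad\tilde u(x)=\int_0^1u(x-\omega(\vartheta)\mathbf e)\cos(\pi N\vartheta)\,d\vartheta.$$

The function $\epsilon\tilde u$ is an $(\epsilon,b)$–pattern. So both families belong to $\mathcal M$, and they agree at all $k/N$. On $[0,1]^d$ we have $|\tilde u(x)-\frac12\cos(\pi Nx_1)|\le0.04$, so $\|\tilde u\|_2\ge0.3$. By (11), the mean distance is at least $cN^{-(r+s)}$. □

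### 4.5 Proof of the lower bound in Theorem 1 and of Theorem 4

Let $b=n^{-1/(2r+d+1)}$ and $\epsilon=b^r$. By Theorem 2 and (3), it suffices to prove the lower bound $cb^{r+s}$, and we may assume $b\ge1/N$. Write $R_t(f)$ for the expected error of the given estimate at time $t$ under $f$.

*Step 1: A pattern which is in focus at a single time.* Let $B_0\ne0$ be smooth with support in $(0,1)^d$. Let $S$ be uniform on $[0,1]^d$ and let $\sigma_j$, $j\in\mathbb Z^d$, be random signs, all independent. Put

$$B^j(y)=B_0(y/b-j-S),\qquad\Pi=\sum_j\sigma_jB^j.$$

The random field $\Pi$ is stationary. Choose $B_0$ so small that $|b\,\partial_1(\chi\Pi)|\le1/2$ for all $b\le1$ and all translates of $\Pi$. For $v\in[-1,1]$, the rigidly moving density

$$f_{\Pi,v}(x,t)=\big(f^\circ+c_0\epsilon b\,\partial_1(\chi\Pi)\big)(x-vt\mathbf e)$$

belongs to $\mathcal M$. Let $V$ be independent of $\Pi$, with a smooth density on $\mathbb R$ supported in $[-1,1]$. Fix $t_0\in[0,1]$. Since $\mathcal M$ is convex, it contains

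$$\bar f=\mathbf E_V\,f_{\Pi(\cdot+Vt_0\mathbf e),V}.$$

Condition on $S$. Changing one sign $\sigma_j$ changes $\bar f(x,t)$ by

$$\pm2c_0\epsilon b\,\mathbf E_V\,\partial_1\big[\chi(x-Vt\mathbf e)\,B^j(x-V(t-t_0)\mathbf e)\big].$$

For each value of $V$, the integrand lives on a cube of side $b$. The term with $\partial_1\chi$ is $O(\epsilon b)$. The term with $\partial_1B^j$ is $O(\epsilon)$, and it becomes $O(\epsilon b/|t-t_0|)$ after partial integration in the velocity. By Minkowski's inequality, the change has squared $L_2$–norm at most $C\epsilon^2b^d\min\{1,b/|t-t_0|\}^2$. On its support $\bar f\ge c_0/2$. The divergence between the two laws of the data is therefore at most

$$Cm\epsilon^2b^d\sum_k\min\{1,b/|t_k-t_0|\}^2\le Cn\epsilon^2b^{d+1}=C.$$

So any estimate of $\sigma_j$ is wrong with probability at least $c$ (cf. Theorem 2.2 in Tsybakov (2009)).

Put $\psi_j=b\,\partial_1B^j$. At least $(2b)^{-d}$ of these functions are supported in $[-1,1]^d$. For them,

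$$\int\psi_j(x)\bar f(x,t_0)\,dx=c_0\epsilon\,\sigma_jb^d\|\partial_1B_0\|_2^2.$$

The test functions $cb^s\sum_j\pm\psi_j$ give $\|\nu\|_{(s)}\ge cb^s\sum_j|\int\psi_j\,d\nu|$. Estimating $\sigma_j$ by the sign of $\int\psi_j\,d\hat\mu_{t_0}$, we conclude that

$$\mathbf E_\Pi R_{t_0}(\bar f)\ge c\,b^{r+s}\tag{15}$$

for every estimate and every $t_0$. This completes the proof of Theorem 1.

*Step 2: Linear estimates.* We use that a linear estimate is controlled on mixtures by its behaviour on their components (cf., e.g., Hayakawa and Suzuki (2020)). Its bias is affine in $f$. Hence the norm of its bias at time $t_0$ under $\bar f$ is at most $\mathbf E_VR_{t_0}(f_{\Pi(\cdot+Vt_0\mathbf e),V})$.

For the centered part, choose a smooth, compactly supported density $f^*$ that is constant in time, and a constant $\delta\in(0,1)$, such that $f^*\ge\delta\bar f$ for all $\Pi$ and $t_0$. Start from data generated by $\bar f$. Replace each observation independently, with probability $1-\delta$, by a draw from $(f^*-\delta\bar f(\cdot,t_k))/(1-\delta)$. The new data are generated by $f^*$. Given the old data, the conditional expectation of the new centered estimate is $\delta$ times the old centered estimate. By Jensen's inequality, the latter has expected norm at most $2\delta^{-1}R_{t_0}(f^*)$.

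By stationarity, $(\Pi(\cdot+Vt_0\mathbf e),V)$ has the same law as $(\Pi,V)$. So (15) implies

$$c\,b^{r+s}\le\mathbf E_{\Pi,V}R_{t_0}(f_{\Pi,V})+2\delta^{-1}R_{t_0}(f^*).$$

The families on the right do not depend on $t_0$. Integrating over $t_0$ gives $cb^{r+s}\le(1+2/\delta)R_{\rm mean}(\hat\mu)$, which proves Theorem 4. □

## References

[1] Beran, R. and Hall, P. (1992). Estimating coefficient distributions in random coefficient regressions. *The Annals of Statistics*, **20**, pp. 1970–1984.

[2] Bott, A.-K., Felber, T. and Kohler, M. (2014). Estimation of a time–dependent density. Preprint, Technische Universität Darmstadt.

[3] Cesa-Bianchi, N., Conconi, A. and Gentile, C. (2004). On the generalization ability of on-line learning algorithms. *IEEE Transactions on Information Theory*, **50**, pp. 2050–2057.

[4] Chen, Y., Conforti, G. and Georgiou, T. T. (2018). Measure-valued spline curves: an optimal transport viewpoint. *SIAM Journal on Mathematical Analysis*, **50**, pp. 5947–5968.

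[5] Dombry, C., Modeste, T. and Pic, R. (2023). Stone's theorem for distributional regression in Wasserstein distance. Preprint.

[6] Efromovich, S. (2007). Conditional density estimation in a regression setting. *The Annals of Statistics*, **35**, pp. 2504–2535.

[7] Gluskin, E. D. (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Mathematics of the USSR-Sbornik*, **64**, pp. 85–96.

[8] Hayakawa, S. and Suzuki, T. (2020). On the minimax optimality and superiority of deep neural network learning over sparse parameter spaces. *Neural Networks*, **123**, pp. 343–361.

[9] Lavenant, H., Zhang, S., Kim, Y.-H. and Schiebinger, G. (2024). Toward a mathematical theory of trajectory inference. *The Annals of Applied Probability*, **34**, pp. 428–500.

[10] Li, M., Neykov, M. and Balakrishnan, S. (2022). Minimax optimal conditional density estimation under total variation smoothness. *Electronic Journal of Statistics*, **16**, pp. 3937–3972.

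[11] Logan, B. F. (1975). The uncertainty principle in reconstructing functions from projections. *Duke Mathematical Journal*, **42**, pp. 661–706.

[12] Martin, R. and Tokdar, S. T. (2009). Asymptotic properties of predictive recursion: robustness and rate of convergence. *Electronic Journal of Statistics*, **3**, pp. 1455–1472.

[13] Mazzetto, A. and Upfal, E. (2023). Nonparametric density estimation under distribution drift. arXiv:2302.02460.

[14] *Minimax estimation of velocity fields from snapshots and trajectories* (2026). arXiv:2612.36014.

[15] Newton, M. A. (2002). On a nonparametric recursive estimator of the mixing distribution. *Sankhyā A*, **64**, pp. 306–322.

[16] Niles-Weed, J. and Berthet, Q. (2022). Minimax estimation of smooth densities in Wasserstein distance. *The Annals of Statistics*, **50**, pp. 1519–1540.

[17] Orseau, L., Lattimore, T. and Legg, S. (2017). Soft-Bayes: prod for mixtures of experts with log-loss. *Proceedings of the 28th International Conference on Algorithmic Learning Theory*.

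[18] Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East Journal of Theoretical Statistics*, **48**, pp. 139–145.

[19] Tsybakov, A. B. (2009). Introduction to Nonparametric Estimation. *Springer*, New York.

[20] van der Vaart, A. W. and Wellner, J. A. (1996). Weak Convergence and Empirical Processes. *Springer*, New York.

[21] Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *The Annals of Statistics*, **27**, pp. 1564–1599.

[22] Yao, R., Nitanda, A., Chen, X. and Yang, Y. (2025). Learning density evolution from snapshot data. arXiv:2502.17738.
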